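# Junction Stability Follows from an Ordinary Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Straight arms meet at a junction and are seen through an unknown mixture of Gaussians. Sarkar and Baichoo proved that the number of arms, their directions, their weights and their supporting lines are Lipschitz functions of the data, even where the blur is unidentifiable. Their proof compares Taylor expansions of all orders along analytic arcs of models, and it calls twice on curve selection for semianalytic sets. We prove the full theorem with calculus. On every line, the difference of two blurred junctions is annihilated by a product of boundedly many first-order operators. A maximum principle then carries a bound on the observation window out to infinity, where each arm is read from a mass and a first moment. The argument also gives the sharp dependence on the smallest arm weight and admits a polynomial background.

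**Keywords:** Lipschitz stability; unidentifiable nuisance; Gaussian mixtures; annihilating operators; maximum principle.

## 1 Introduction

A microscope that images crossing fibers, or a detector that records crossing spectra, delivers a blurred star. One wants the arms of the star, but the blur is seldom calibrated, and sometimes the image cannot reveal it. If the source is the uniformly lit pair of coordinate axes in the plane, a Gaussian blur enters only through its two marginal variances, and its correlation leaves no trace.

Sarkar and Baichoo (2026) gave this example and showed that the loss does not spread to the arms. Their main result, Theorem 3, bounds the distance between two junctions by a constant times the distance between their observations, uniformly over a class of Gaussian-mixture blurs.

Their proof, the only one we know, goes through real-analytic geometry. It first establishes joint analyticity and exact identification. Curve selection turns a failure of the bound into an analytic arc of pairs of models, and a far-field expansion to all orders along the arc gives a contradiction. A second curve selection and a Sobolev embedding then pass to pixel counts.

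Arcs are needed there because the geometry is easy to read at infinity, while the data lie in a bounded window. We connect the two by a linear inequality. If the difference of two images is at most $\varepsilon$ on the window, and it has a Gaussian tail in some direction, then it is at most $C\varepsilon$ times a fixed Gaussian in that direction. This lets us work with one fixed pair of models throughout.

**Contributions.**

- *A direct proof.* Theorem 5 below contains both inequalities of the stability theorem, in every dimension and on the whole class. Beyond calculus and linear algebra, the proof uses Grönwall's inequality and Poincaré's inequality on a cube. It needs no analyticity, identification lemma or compactness argument in parameter space.
- *Sharper constants.* The Lipschitz constants are of order $1/w_*$, where $w_*$ is the lower bound on the arm weights. This order is optimal. In total variation, one constant serves all sufficiently fine grids.
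- *A varying background.* The theorem survives an unknown polynomial background of bounded degree (Proposition 7). Sarkar and Baichoo treat a constant background and leave the affine case aside.

**Outline.** Section 2 recalls the model. Section 3 states the estimates that lead from the window to infinity, and Section 4 applies them to junctions. Section 5 treats rates and backgrounds, and Sections 6 and 7 discuss earlier work and the limits of the method. Appendix A contains the proofs.

## 2 Model and target

The setting is that of Sarkar and Baichoo (2026). Let $D\ge2$. A junction $\vartheta$ consists of a vertex $p\in\mathbb R^D$, unit directions $a_1,\dots,a_K$ and positive weights $w_j$ with sum one. A blur has $J$ Gaussian components, with weights $v_\ell\ge0$, means $b_\ell$ and covariances $\Sigma_\ell$. It is normalized and centered:
$$\sum_\ell v_\ell=1,\qquad \sum_\ell v_\ell b_\ell=0. \tag{1}$$
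Writing $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, the blurred intensity is
$$q(x)=\sum_{j=1}^K\sum_{\ell=1}^J w_jv_\ell\int_0^\infty\varphi_{\Sigma_\ell}(x-p-b_\ell-ra_j)\,dr. \tag{2}$$

**Observations.** Points fall in $U=[-R_0,R_0]^D$ with density $q/Z$, where $Z=\int_Uq$. The score is $g=\nabla\log q$. If $U$ is divided into cells $U_1,\dots,U_M$, their probabilities are $P_i=Z^{-1}\int_{U_i}q$.

**Target.** Let $\Pi_a=I-aa^\top$ and fix a length $L>0$. Arm $j$ has offset $u_j=\Pi_{a_j}p$ and is recorded as $s_j=(a_j,w_j,u_j/L)$. Primes refer to a second model. Put $d_T(\vartheta,\vartheta')=1$ if $K\ne K'$, and otherwise
$$d_T(\vartheta,\vartheta')=\min\Big\{1,\ \min_\sigma\Big(\sum_j|s_j-s'_{\sigma(j)}|^2\Big)^{1/2}\Big\},$$
where $\sigma$ runs over permutations.

**Assumptions.** The class $\mathcal C$ consists of all models with
$$1\le K\le K_{\max},\qquad w_j\ge w_*,\qquad |a_i-a_j|\ge\delta\ \ (i\ne j),\qquad |p|\le\bar p,$$
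$$|b_\ell|\le B_0,\qquad \lambda I\preceq\Sigma_\ell\preceq\Lambda I,$$
where $w_*,\delta,\lambda>0$. Components of the blur may coincide or have weight zero. Lowering $\delta$ enlarges the class, so we assume $\delta\le1$.

The letter $C$ denotes constants that depend on $D,J,R_0,L$ and the bounds above, but not on $w_*$. We write $\|F\|=\sup_U|F|$.

## 3 The window controls the far field

A *blurred ray* with origin $z$ and unit direction $a$ is a function
$$\rho(x)=\int_0^\infty\varphi_\Sigma(x-z-ra)\,dr,\qquad \lambda I\preceq\Sigma\preceq\Lambda I.$$
A *ray sum* of size $m$ is a combination $F=\sum_{i=1}^mc_i\rho_i$ of blurred rays whose origins satisfy $|z_i|\le m$. The coefficients are arbitrary real numbers, and the rays need not be separated. For a unit vector $\omega$, the difference
$$\Delta_\omega F=F(\cdot+\omega)-F$$
is a ray sum of size $2m$.

In statements about ray sums, $C$ may also depend on $m$, and $C_T$ may depend in addition on $T$. In the applications, $m$ is bounded in terms of the class. Put $N=4^m-1$.

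**Lemma 1 (A factored equation).** *Let $F$ be a ray sum, $|x|\le T$ and $|\omega|=1$. Then $f(t)=F(x+t\omega)$ satisfies*
$$A_N\cdots A_1f=0,\qquad A_k=\partial_t+\alpha_kt+\beta_k, \tag{3}$$
*for some real numbers with $|\alpha_k|,|\beta_k|\le C_T$.*

The equation has leading coefficient one and does not involve the $c_i$. Nothing degenerates when components merge or vanish, so the usual local estimates hold uniformly.

**Lemma 2 (From the window to a ball).** *A ray sum satisfies $|\partial_\omega^kF(x)|\le C_T\|F\|$ for $|x|\le T$, $|\omega|=1$ and $0\le k\le N$. In particular, $\|\Delta_\omega F\|\le C\|F\|$.*

To reach infinity we use the individual factors in (3). Put $\kappa=\delta^2/(48\Lambda)$. Say that $F$ *fades along* a unit vector $\omega$ if, for each fixed $x\in\mathbb R^D$ and $k\ge0$,
$$\partial_\omega^kF(x+t\omega)=O(e^{-\kappa t^2})\qquad(t\to+\infty).$$
The implied constant may depend on $F$, $x$ and $k$. Translations and linear combinations preserve fading. We need two examples, both checked in Appendix A.3. For a blurred ray $\rho$ with direction $a$:

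- **(F1)** $\rho$ fades along every $\omega$ with $|\omega-a|\ge\delta/2$, including $\omega=-a$;
- **(F2)** $\Delta_a\rho$, which is a blurred segment, fades along every $\omega$.

**Lemma 3 (From the window to infinity).** *If a ray sum $F$ fades along $\omega$, then*
$$|F(x+t\omega)|\le Ce^{-\kappa t^2/4}\,\|F\|\qquad(x\in U,\ t\ge0).$$

Applying this once along an arm and once across it bounds the mass and the first moment of the arm.

**Proposition 4 (Mass and moment).** *Suppose that the terms of a ray sum split as $F=\sum_{i\in\mathcal I}c_i\rho_i+G$, where the rays indexed by $\mathcal I$ all have direction $a$, and $G$ fades along $a$. Then*
$$\Big|\sum_{i\in\mathcal I}c_i\Big|+\Big|\sum_{i\in\mathcal I}c_i\Pi_az_i\Big|\le C\|F\|.$$

## 4 Stability from mass and moment

**Theorem 5 (Uniform geometric stability).** *There are $C<\infty$ and $h_0>0$, independent of $w_*$, such that for any two models in $\mathcal C$ and any partition of $U$ into equal cubes of side $h\le h_0$,*
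$$d_T(\vartheta,\vartheta')\le\frac{C}{w_*}\,\|g-g'\|_{L^2(U)}, \tag{4}$$
$$d_T(\vartheta,\vartheta')\le\frac{C}{w_*}\,\|P-P'\|_1. \tag{5}$$

Since $\|P-P'\|_1\le\sqrt M\,\|P-P'\|_2$, this gives Theorem 3 of Sarkar and Baichoo (2026), with $C_g=C/w_*$ and $C_{\rm pix}=C\sqrt M/w_*$.

Either kind of data controls $\|q-cq'\|$ for a suitable scalar $c$. Both inequalities therefore come from one statement about intensities.

**Proposition 6 (The inverse for intensities).** *Let $C_0\ge1$. For two models in $\mathcal C$ and $C_0^{-1}\le c\le C_0$,*
$$w_*\,d_T(\vartheta,\vartheta')\le C\,\|q-cq'\|,$$
*where $C$ may also depend on $C_0$.*

**Why mass and moment suffice.** The proof applies Proposition 4 three times.

1. An arm with no partner in the other model is alone in its direction, so its weight is at most $C\|q-cq'\|$. This settles the count.
2. For partners $a_j$ and $a_j'$, apply $\Delta_{a_j'}$. The primed arm becomes a segment and fades. The unprimed arm becomes two parallel arms of opposite signs, and their first moment measures the angle between $a_j$ and $a_j'$.
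3. Rotate each arm onto its partner. The mass and the moment now compare weights and offsets.

The order $1/w_*$ is optimal when $K_{\max}\ge2$. Take one arm and move a weight $w_*\le1/2$ to the opposite direction. Then $d_T=1$, while the score and the cell probabilities change by $O(w_*)$.

## 5 Rates and background

**The parametric rate.** The risk bound of Sarkar and Baichoo (2026, Theorem 5) follows by their argument. Take a finite Euclidean $1/n$-net of the cell laws of $\mathcal C$, and fix one model for each net point. Given the frequencies $\widehat P$ of $n$ independent points, return the model of the nearest net point. Its cell law is within $2\|\widehat P-P\|_2+1/n$ of $P$, and $\mathbb E\|\widehat P-P\|_2^2\le1/n$. The expected loss is thus at most $C_{\rm pix}(2n^{-1/2}+n^{-1})$. Their matching lower bound is a two-point test and does not use stability.

**A background that varies in space.** Repeated differences remove a polynomial, and Lemma 3 lets us undo them along any direction far from all arms.

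**Proposition 7 (Polynomial background).** *Replace each intensity $q$ by $q+Q$, where $Q$ is an unknown polynomial of degree at most $d$ with $0\le Q\le Q_{\max}$ on $U$. Theorem 5 holds for the resulting scores and cell probabilities, with constants that also depend on $d$ and $Q_{\max}$.*

## 6 Related work

**Junctions.** The model and the stability theorem are due to Sarkar and Baichoo (2026). We keep two of their ideas: the far profile of an arm yields its weight and offset through its mass and mean, and a gradient bound leads from functions to cell probabilities. None of their lemmas is used. Zhao and Ni (2026) recover branch counts, directions and weights from a single-scale score field by a moment method.

**Annihilating operators.** Lemma 1 adapts a device of Liu and Moitra (2020). They remove the components of a Gaussian mixture from a generating function one at a time, using powers $1,2,4,\dots$ of first-order operators. Liu and Moitra (2021) deduce a recurrence with bounded coefficients for Hermite moments, and use it to compare mixtures without identifying their components. This is the closest precedent for our method. We apply the operators in physical space, extend them to blurred rays, and use the factored form to bound tails. Nguyen et al. (2026) compare moments of Gaussian mixtures, uniformly in the separation, by counting sign changes.

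**Growth estimates.** Lemma 2 is a doubling inequality of Bernstein type (see Roytwarf and Yomdin, 1997), and its derivation from a linear differential equation is standard. In Lemma 3 we conjugate by a weight whose exponent avoids the growth rates of the equation. That step is familiar from Carleman estimates and from exponential dichotomies (Coppel, 1978).

**Analytic inverse problems.** Cârstea (2026) shows that an identifiable target in a finite-dimensional analytic model is Hölder stable on compact sets. The exponent is not specified, so this does not yield Theorem 5.

## 7 Discussion

The proof never estimates a parameter of the blur, so unidentifiable blurs need no special treatment. Every step is a direct inequality, and the constants and the grid size could be computed from the bounds of the class. They would be very poor, since the order $N$ is exponential in $JK_{\max}$. We have not determined the sharp dependence on $J$, $K_{\max}$ or $\delta$. The Gaussian form is essential to Lemma 1, and other kernels would need a substitute for (3).

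# Appendix

## A Proofs

### A.1 The factored equation: proof of Lemma 1

Consider one blurred ray $\rho$ and the Gaussian $\phi(\xi)=\varphi_\Sigma(\xi-z)$ at its origin. Let $\langle\cdot,\cdot\rangle$ be the inner product with matrix $\Sigma^{-1}$, and split $\omega=\theta a+\omega_\perp$ with $\langle a,\omega_\perp\rangle=0$.

The fundamental theorem of calculus gives $\partial_a\rho=\phi$. Differentiating the integrand of $\rho$ along $\omega_\perp$ multiplies it by $-\langle\omega_\perp,\xi-z-ra\rangle$, which does not depend on $r$. Hence
$$\partial_\omega\phi+\langle\omega,\xi-z\rangle\,\phi=0,\qquad \partial_\omega\rho+\langle\omega_\perp,\xi-z\rangle\,\rho=\theta\phi.$$

Restrict to the line $\xi=x+t\omega$, and list the $m$ Gaussians followed by the $m$ rays as $y_1,\dots,y_{2m}$. For each $i$ we have found an affine function $\tau_i(t)$ such that $(\partial_t+\tau_i)y_i$ is zero or a constant multiple of an earlier $y_j$. By Cauchy–Schwarz, both coefficients of $\tau_i$ have modulus at most $(T+m)/\lambda$.

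Let $V(i,d)$ be the space of sums $\sum_{j\le i}Q_jy_j$ with polynomials $Q_j(t)$ of degree less than $d$. We have
$$(\partial_t+\tau_i)(Qy_j)=\{\partial_tQ+(\tau_i-\tau_j)Q\}\,y_j+Q\,(\partial_t+\tau_j)y_j .$$
So $\partial_t+\tau_i$ maps $V(i,d)$ into $V(i,d+1)$, and it acts on the coefficient of $y_i$ by differentiation alone. Its $d$-th power therefore maps $V(i,d)$ into $V(i-1,2d)$. Starting from $f\in V(2m,1)$, we reach $V(0,4^m)=\{0\}$ after $1+2+\dots+2^{2m-1}=N$ factors. ∎

### A.2 From the window to a ball: proof of Lemma 2

Assume $T\ge1$. Let $f(t)=F(x+t\omega)$ and $E=\max_{k<N}|f^{(k)}(0)|$. Once expanded, (3) is a linear equation of order $N$ with leading coefficient one, and its other coefficients are bounded by $C_T$ on $[0,T]$. Grönwall's inequality gives $|f^{(k)}|\le C_TE$ on $[0,T]$ for $k\le N$.

For $0<s\le1$, the Taylor polynomial of $f$ at $0$ of degree $N-1$ has supremum norm at least $c_Ns^{N-1}E$ on $[0,s]$, where $c_N>0$. This follows by rescaling to $[0,1]$ and comparing norms on polynomials of degree less than $N$. The Taylor remainder is at most $C_Ts^NE$.

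Taking $s=\min\{1,R_0,c_N/(2C_T)\}$ gives $\sup_{[0,s]}|f|\ge c_Ns^{N-1}E/2$. With a new constant, therefore,
$$\max_{k\le N}\ \sup_{[0,T]}|f^{(k)}|\le C_T\sup_{[0,R_0]}|f|. \tag{6}$$

For $x=0$, the supremum on the right is at most $\|F\|$. Thus $|F|\le C_T\|F\|$ on the ball of radius $T$, for every $T$. For general $|x|\le T$, use this bound with radius $T+R_0$ on the right of (6), and take $t=0$ on the left. ∎

### A.3 Fading and the proof of Lemma 3

*The two examples.* For bounded $x-z$, each derivative of $\varphi_\Sigma$ at $x-z+y$ is $O(e^{-|y|^2/(3\Lambda)})$. If $|\omega-a|\ge\delta/2$ and $t,r\ge0$, then
$$|t\omega-ra|^2=(t-r)^2+tr\,|\omega-a|^2\ge\frac{\delta^2}{16}(t+r)^2 .$$
At $x+t\omega$, the differentiated integrand of $\rho$ is thus $O(e^{-\kappa t^2-\kappa r^2})$, which proves (F1). The formula $\Delta_a\rho(x)=\int_{-1}^0\varphi_\Sigma(x-z-ra)\,dr$ proves (F2).

*The weight.* Let $x\in U$, $f(t)=F(x+t\omega)$, and take the factors $A_k$ of Lemma 1. Choose $\gamma\in[\kappa/2,\kappa]$ with $|\gamma-\alpha_k|\ge\kappa/(5N)$ for all $k$. This is possible because the excluded intervals have total length at most $2\kappa/5$. Put
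$$f_0=e^{\gamma t^2/2}f,\qquad f_k=e^{\gamma t^2/2}A_k\cdots A_1f .$$
Then $f_N=0$, every $f_k$ tends to zero at $+\infty$ because $F$ fades, and
$$f_k=\partial_tf_{k-1}+\{(\alpha_k-\gamma)t+\beta_k\}\,f_{k-1}. \tag{7}$$
There is $t_0\le C$ such that all the braces have modulus at least one for $t\ge t_0$. On $[0,t_0]$, Lemma 2 gives $|f_k|\le C\|F\|$ for every $k$.

*The maximum principle.* The function $|f_{k-1}|$ attains its maximum on $[0,\infty)$. If it does so at a point beyond $t_0$, then $\partial_tf_{k-1}=0$ there, and (7) gives $|f_{k-1}|\le|f_k|$ at that point. Hence
$$\sup_{[0,\infty)}|f_{k-1}|\le\max\Big\{C\|F\|,\ \sup_{[0,\infty)}|f_k|\Big\}.$$
Descending from $f_N=0$ gives $|f_0|\le C\|F\|$ on $[0,\infty)$. Since $\gamma\ge\kappa/2$, the lemma follows. ∎

### A.4 Mass and moment: proof of Proposition 4

Extend the rays indexed by $\mathcal I$ to full lines:
$$\bar\rho_i(x)=\int_{\mathbb R}\varphi_{\Sigma_i}(x-z_i-ra)\,dr,\qquad \bar F=\sum_{i\in\mathcal I}c_i\bar\rho_i .$$

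*Along the arm.* The value $\rho_i(x+ka)$ is the same integral over $r\ge-k$, and $G$ fades. So $F(x+ka)\to\bar F(x)$ as $k\to\infty$, that is,
$$\bar F(x)=F(x)+\sum_{k=0}^\infty\Delta_aF(x+ka).$$
The ray sum $\Delta_aF$ fades along $a$, by (F2) and the hypothesis on $G$. Lemmas 3 and 2 bound the $k$-th term on $U$ by $Ce^{-\kappa k^2/4}\|F\|$. Thus $\|\bar F\|\le C\|F\|$.

*Across the arm.* The function $\bar F$ is a ray sum of size $2m$ with directions $\pm a$. By (F1) it fades along every unit vector orthogonal to $a$. Lemma 3 with $x=0$ gives
$$|\bar F(y)|\le Ce^{-\kappa|y|^2/4}\|F\|\qquad(y\in a^\perp). \tag{8}$$
The change of variables $\xi=y-ra$, under which $y=\Pi_a\xi$, shows that
$$\int_{a^\perp}\bar\rho_i(y)\,dy=1,\qquad\int_{a^\perp}y\,\bar\rho_i(y)\,dy=\Pi_az_i .$$
Integrate $\bar F$ against $1$ and against $y$, and apply (8). ∎

### A.5 Reading the arms: proof of Proposition 6

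Put $F=q-cq'$ and $\varepsilon=\|F\|$. By (2), $F$ is a ray sum of size $\lceil2JK_{\max}+\bar p+B_0\rceil$. Arm $j$ of $q$ consists of the rays with direction $a_j$, origins $p+b_\ell$ and coefficients $w_jv_\ell$. By (1),
$$\sum_\ell w_jv_\ell=w_j,\qquad \sum_\ell w_jv_\ell\,(p+b_\ell)=w_jp,$$
and likewise for $q'$.

*Count.* Call $a_j$ and $a_i'$ partners if $|a_j-a_i'|<\delta/2$. By separation, a direction has at most one partner. If $a_j$ has none, all other arms of both models fade along $a_j$ by (F1), and Proposition 4 gives $w_j\le C\varepsilon$. If $a_i'$ has none, it gives $cw_i'\le C\varepsilon$. In either case $w_*d_T\le w_*\le C\varepsilon$, and we are done.

Otherwise $K=K'$, and we label the arms so that $a_j'$ is the partner of $a_j$. By (F1), every arm with index other than $j$, in either model, fades along both $a_j$ and $a_j'$.

*Directions.* Lemma 2 gives $\|\Delta_{a_j'}F\|\le C\varepsilon$. In $\Delta_{a_j'}F$, the contribution of arm $j$ of $q'$ fades along $a_j$ by (F2), as do the contributions of the arms with other indices. What remains is arm $j$ of $q$ with its origins shifted by $-a_j'$, minus the unshifted arm.

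Proposition 4 with $a=a_j$ gives $w_j|\Pi_{a_j}a_j'|\le C\varepsilon$. The angle between partners is acute, so $|a_j-a_j'|\le\sqrt2\,|\Pi_{a_j}a_j'|$. Therefore
$$w_j\,|a_j-a_j'|\le C\varepsilon. \tag{9}$$

*Weights and offsets.* Let $\tilde q$ be $q$ with every $a_j$ replaced by $a_j'$. All points of the chord from $a_j$ to $a_j'$ have norm at least $1/2$. By the mean value theorem, each ray of arm $j$ changes on $U$ by at most
$$|a_j-a_j'|\int_0^\infty Cr\,e^{-r^2/(12\Lambda)}\,dr\le C|a_j-a_j'| .$$
With (9), this gives $\|\tilde q-q\|\le C\varepsilon$, and hence $\|\tilde q-cq'\|\le C\varepsilon$. Proposition 4 for $\tilde q-cq'$, with $a=a_j'$, yields
$$|w_j-cw_j'|+|w_j\Pi_{a_j'}p-cw_j'u_j'|\le C\varepsilon. \tag{10}$$

Both sets of weights sum to one, so $|1-c|\le C\varepsilon$, and then $|w_j-w_j'|\le C\varepsilon$. Finally,
$$w_j(u_j-u_j')=w_j(\Pi_{a_j}-\Pi_{a_j'})p+(w_j\Pi_{a_j'}p-cw_j'u_j')+(cw_j'-w_j)u_j' .$$
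The first term has norm at most $2\bar p\,w_j|a_j-a_j'|$, and $|u_j'|\le\bar p$. By (9) and (10), each of the three terms has norm at most $C\varepsilon$. Thus $w_*|s_j-s_j'|\le C\varepsilon$ for every $j$. ∎

### A.6 From the data to intensities: proof of Theorem 5

On $U$, each integral in (2) lies between two positive constants: use $0\le r\le1$ for the lower bound and the Gaussian tail for the upper bound. The same then holds for $q$, $q'$, $Z$ and $Z'$.

Let $F=q-cq'$, with $c$ to be chosen. Lemma 2 gives $|\nabla F|\le C_1\|F\|$ on $U$, with $C_1$ independent of $c$. Put
$$h_0=\min\{2R_0,\ 1/(2C_1\sqrt D)\}$$
and take cells of side $h\le h_0$. A point of $U$ where $|F|=\|F\|$ lies in a closed cube $W\subset U$ made of $\lfloor h_0/h\rfloor^D$ cells. The side of $W$ is between $h_0/2$ and $h_0$. On $W$, the function $F$ therefore keeps its sign and satisfies $|F|\ge\|F\|/2$. Hence
$$\|F\|\le C\Big|\int_WF\Big|\le C\sum_i\Big|\int_{U_i}F\Big|\le C\|F\|_{L^1(U)}. \tag{11}$$

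*Cell probabilities.* Take $c=Z/Z'$. Then $\int_{U_i}F=Z(P_i-P_i')$, so (11) gives $\|F\|\le C\|P-P'\|_1$.

*Scores.* Let $\psi=\log(q/q')$, let $\bar\psi$ be its mean over $U$, and take $c=e^{\bar\psi}$. Since $|\psi|\le C$ on $U$, we have $|F|=q'|e^\psi-e^{\bar\psi}|\le C|\psi-\bar\psi|$ there. Poincaré's inequality on the cube states that
$$\|\psi-\bar\psi\|_{L^2(U)}\le\frac{2R_0}{\pi}\|\nabla\psi\|_{L^2(U)}.$$
As $\nabla\psi=g-g'$, (11) and Cauchy–Schwarz give $\|F\|\le C\|g-g'\|_{L^2(U)}$.

In both cases $c$ lies between two positive constants, and Proposition 6 gives (5) and (4) respectively. ∎

### A.7 Polynomial background: proof of Proposition 7

Put $F=q-cq'$ and $H=F+Q-cQ'$, where $Q'$ is the background of the second model. Lemma 1 holds for $H$ with a larger $N$: add the constant function $1$, with $\tau=0$, to the list in A.1, and start from $V(2m+1,d+1)$. The proof of Lemma 2 uses only (3), so that lemma holds for $H$ too.

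The new intensities lie between two positive constants on $U$. The argument of A.6 therefore bounds $\|H\|$ by a constant times either distance between the data, for a suitable $c$ between two positive constants. By Proposition 6, it remains to show that $\|F\|\le C\|H\|$.

We may assume $\delta\le1/K_{\max}$. Then $2K_{\max}+1$ equally spaced points on a great circle of the unit sphere are at least $\delta$ apart. Each of the at most $2K_{\max}$ arm directions is closer than $\delta/2$ to at most one of them. So one point $\omega$ is at distance at least $\delta/2$ from all arm directions, and by (F1) every $\Delta_\omega^kF$ fades along $\omega$.

A ray sum $G$ that fades along $\omega$ satisfies $G(x)=-\sum_{k\ge0}\Delta_\omega G(x+k\omega)$, so Lemma 3 gives $\|G\|\le C\|\Delta_\omega G\|$. Apply this $d+1$ times. Since $\Delta_\omega^{d+1}$ annihilates polynomials of degree at most $d$,
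$$\|F\|\le C\|\Delta_\omega^{d+1}F\|=C\|\Delta_\omega^{d+1}H\|\le C\|H\|,$$
where the last step is Lemma 2 for $H$. ∎
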